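\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\hJ}{\widehat{\mathcal{J}}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exs}[thm]{Examples}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Monotonicity accelerates multiplicative\\[1mm] deconvolution of a survival function}\\[2ex]
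Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A survival function $S$ is to be estimated in $\IL^2(\IR_+)$ from observations with multiplicative errors whose Mellin transform decays like $|t|^{-\gamma}$, $\gamma>1/2$. The known oracle inequalities balance the bias of a spectral cut-off at frequency $k$ against the variance $k^{2\gamma-1}/n$. Using the monotonicity of $S$, we construct a non-linear estimator of its Mellin transform for which the variance term is polynomially smaller beyond $k=n^{1/(2\gamma+1)}$. A data-driven version, itself a survival function, satisfies the corresponding oracle inequality with no logarithmic loss, under a first moment condition and arbitrary dependence of the latent variables. With matching lower bounds, this gives the minimax rate over Mellin--Sobolev classes of every real order $s\geq0$. For all $s<1$ it is polynomially faster than the rate known so far. We also determine the minimax rate for Bernoulli shifts with a polynomially decaying functional dependence measure.
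\end{abstract}

{\footnotesize
\noindent\emph{Keywords:} Survival function, Mellin transform, Monotonicity, Oracle inequality, Minimax rate, Dependent data\\
\emph{MSC 2020 subject classifications:} Primary 62G05; secondary 62N02, 62C20.}

\section{Introduction}

Let $X_1,\dots,X_n$ be positive random variables with a common unknown survival function $S(x)=\IP(X_1>x)$. We observe
\[
Y_l=X_lU_l,\qquad l=1,\dots,n,
\]
where the errors $U_l$ are i.i.d.\ copies of a positive variable $U$ with known density $g$, independent of $(X_1,\dots,X_n)$. The aim is to recover $S$ in the norm $\|\cdot\|$ of $\IL^2(\IR_+)$. We assume throughout that $\sigma_X:=\IE(X_1)<\infty$. The $X_l$ need not have a density, and their joint law is arbitrary unless stated otherwise.

The case of uniform errors is the multiplicative censoring model of Vardi \cite{Vardi}. For general errors, density estimators based on the Mellin transform were developed in \cite{BG} and \cite{BCJ}. Our starting point is the work of Brenner Miguel and Phandoidaen \cite{BP} on the survival function. Suppose that the Mellin transform of $g$ decays with order $\gamma>1/2$, that $xg(x)$ is bounded and that $\IE(Y_1^{5/2})<\infty$. Their main result, Theorem 3.1, bounds the risk of a data-driven spectral cut-off estimator by a multiple of
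\begin{equation}\label{eq:old}
\inf_k\big(\|S-S_k\|^2+\sigma_X\,k^{2\gamma-1}/n\big)
\end{equation}
plus remainder terms reflecting the dependence. Here $S_k$ is the part of $S$ with Mellin frequencies in $[-k,k]$. For Mellin--Sobolev regularity $s$ the resulting rate is $n^{-2s/(2s+2\gamma-1)}$, and they prove it optimal for positive integers $s$ and $\gamma$. Brenner Miguel, Johannes and Siebel \cite{BJS} extend the method to an unknown error density. For known errors they obtain the same rate.

We show that \eqref{eq:old} can be improved by a power of $n$. The reason is that $S$ is monotone: where it is nearly flat on a coarse scale it cannot vary on finer scales, and there the high-frequency noise can be removed. The gain occurs for $s<1$, a range that covers distributions with atoms or with strongly unbounded densities. Under multiplicative censoring, for instance, we obtain from independent data the rate $n^{-2/3}$ for every distribution with finite mean, while \eqref{eq:old} guarantees only $n^{-1/2}$.

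Several related results are known in other models. For additive errors, Fourier estimators of a distribution function are studied in \cite{HL} and \cite{DGJ}, and isotonised ones under Wasserstein loss in \cite{DFM}. Van Es, Jongbloed and van Zuijlen \cite{EJZ} derive pointwise cube-root asymptotics of an isotonic estimator for error densities with a jump, and Anevski \cite{An} extends them to dependent data. Closest to our rates is the work on compactly supported functions of bounded variation in Gaussian white noise, observed through an operator with a wavelet--vaguelette decomposition. If the degree of ill-posedness is $\gamma-1\geq0$, the squared $\IL^2$-rate there is $n^{-2/(2\gamma+1)}$ for $\gamma<3/2$ by Donoho \cite{Do}, and $n^{-1/(2\gamma-1)}$ up to logarithms for $\gamma\geq3/2$ by del \'Alamo and Munk \cite{AM}. These two exponents and the transition at $3/2$ reappear here when no smoothness is assumed. To our knowledge, the oracle inequality below, the rates for $1/2\leq s<1$, $\gamma>3/2$, and the absence of any logarithmic loss for $\gamma\geq3/2$ have no counterpart in that work.

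Dependence enters our upper bounds only through
\[
D_n:=\IE(\|\widehat S_X-S\|^2),\qquad \widehat S_X:=n^{-1}\sum_{l=1}^n\Ii_{(0,X_l)},
\]
the risk of the empirical survival function of the unobserved sample. We evaluate $D_n$ for independent variables, case \textbf{(I)}, and for the two structures considered in \cite{BP}.

\paragraph{Absolutely regular mixing}
In case \textbf{(B)} the process is strictly stationary and the $\beta$-mixing coefficients $\beta(l)$ between $\sigma(X_0)$ and $\sigma(X_l)$ are summable. By Viennet's inequality \cite[Theorem 2.1]{Vi}, in the form used in \cite{BP}, there is a function $b\geq0$ with $\IE(b(X_1))\leq1+\sum_{l\geq1}\beta(l)$ such that, for all bounded measurable $F$,
\begin{equation}\label{eq:viennet}
\Var\Big(\sum_{l=1}^nF(X_l)\Big)\leq4n\,\IE\big(F(X_1)^2b(X_1)\big).
\end{equation}

\paragraph{Functional dependence measure}
In case \textbf{(F)} the process is a Bernoulli shift, $X_l=H(\varepsilon_l,\varepsilon_{l-1},\dots)$ with i.i.d.\ innovations. Following Wu \cite{Wu}, we put $\delta(l):=\IE|X_l-X_l^*|$ for $l\geq0$, where $X_l^*$ is computed with $\varepsilon_0$ replaced by an independent copy.

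\medskip
Our contributions are
\begin{itemize}
\item a non-linear cut-off estimator with the same bias term as in \eqref{eq:old} and a smaller variance term (Theorem \ref{thm:upper});
\item the minimax rate for all real $s\geq0$ and $\gamma>1/2$, for independent data and for Bernoulli shifts (Proposition \ref{prop:rate} and Theorem \ref{thm:lower}), and examples in which the estimator of \cite{BP} is polynomially slower for every choice of its cut-off (Proposition \ref{prop:linear});
\item as the main result, a data-driven estimator satisfying the improved oracle inequality under weaker assumptions than those of \cite{BP} (Theorem \ref{thm:main}).
\end{itemize}
Section \ref{sec:minimax} contains the estimator and the minimax theory, and Section \ref{sec:data} the data-driven method. All proofs are collected in Section \ref{sec:app}.

\section{Minimax}\label{sec:minimax}

\paragraph{Mellin transform}
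We use the Mellin transform at the development point $1/2$,
\[
\sM[F](t):=\int_0^\infty x^{-1/2+it}F(x)\,dx,\qquad \sM^{-1}[H](x)=\frac1{2\pi}\int_\IR x^{-1/2-it}H(t)\,dt .
\]
It is the Fourier transform of $u\mapsto e^{u/2}F(e^u)$, so it extends to $\IL^2(\IR_+)$ with $\|F\|^2=(2\pi)^{-1}\int|\sM[F]|^2$. The cut-off of $F$ at $k$ is $F_k:=\sM^{-1}[\Ii_{[-k,k]}\sM[F]]$. Put
\[
\varphi(t):=\IE(X_1^{1/2+it}),\qquad G(t):=\IE(U^{1/2+it}).
\]
Since $\sM[\Ii_{(0,x)}](t)=x^{1/2+it}/(1/2+it)$, we have $\sM[S](t)=\varphi(t)/(1/2+it)$. In particular
\begin{equation}\label{eq:freebias}
\|S-S_k\|^2\leq\varphi(0)^2/k\leq\sigma_X/k .
\end{equation}

\paragraph{Assumptions on the errors}
Let $|B|$ denote the Lebesgue measure of $B$. For the upper bounds we assume that there are $\gamma>1/2$, $\vartheta\in(0,1]$ and $c,C>0$ with
\begin{align}
|G(t)|&\geq c(1+|t|)^{-\gamma}&&\text{for all }t\in\IR,\tag*{\textbf{[A1]}}\\
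\IE\big(U\Ii_B(\log U)\big)&\leq C\min\{1,|B|^\vartheta\}&&\text{for all Borel sets }B\subset\IR.\tag*{\textbf{[A2]}}
\end{align}
As part of \textbf{[A2]} we require $\vartheta\neq\gamma-1/2$ unless $\vartheta=1$. This can always be arranged by decreasing $\vartheta$. The left side of \textbf{[A2]} equals $\int_Bq$ with $q(u):=e^{2u}g(e^u)$. By H\"older's inequality it is therefore enough that $\IE(U)<\infty$ and $q\in\IL^{1/(1-\vartheta)}(\IR)$. For the lower bounds we assume that there are $\alpha_1<0$ and $\alpha_2>1/2$ with $\IE(U^{\alpha_1}+U^{\alpha_2})<\infty$ and
\begin{equation}
|\IE(U^{\alpha+it})|\leq C(1+|t|)^{-\gamma}\qquad\text{for }\alpha\in\{\alpha_1,\alpha_2\},\ t\in\IR.\tag*{\textbf{[A3]}}
\end{equation}
We call $g$ \emph{regular} if \textbf{[A1]} and \textbf{[A2]} hold with $\vartheta=1$ or with $\vartheta>\gamma-1/2$.

\begin{exs}\label{exs}
Condition [G1] of \cite{BP} states that $|G(t)|\asymp(1+|t|)^{-\gamma}$.
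\begin{enumerate}
\item[(i)] \emph{The setting of the oracle inequality in \cite{BP}.} There [G1] holds, $\|xg\|_\infty<\infty$ and $\IE(U^{5/2})<\infty$. Then $\int q^{5/2}\leq\|xg\|_\infty^{3/2}\IE(U^{5/2})$. So \textbf{[A1]} and \textbf{[A2]} hold with $\vartheta=3/5$, or with any smaller $\vartheta$ if $\gamma=11/10$.
\item[(ii)] \emph{The setting of the lower bound in \cite{BP}.} There [G1] holds, $U\leq1$, and the bound in \textbf{[A3]} holds for $\alpha=-1/2$. Such a $g$ is regular and satisfies \textbf{[A3]}, for any real $\gamma>1/2$. Indeed, $q(u)\leq e^{3u/2}g(e^u)$, and the latter function has Fourier transform $G$. The Hausdorff--Young inequality gives \textbf{[A2]} with $\vartheta=1$ if $\gamma>1$, and with any $\vartheta\in(1/2,\gamma)$ if $\gamma\leq1$. The Phragm\'en--Lindel\"of principle for $(1+z)^\gamma\IE(U^z)$ on $\operatorname{Re}z\geq-1/2$ gives \textbf{[A3]}.
\item[(iii)] \emph{Beta distribution.} The density $\gamma(1-x)^{\gamma-1}\Ii_{(0,1)}(x)$ has $\IE(U^z)=\Gamma(1+z)\Gamma(1+\gamma)/\Gamma(1+\gamma+z)$ and falls under (ii). Multiplicative censoring is the case $\gamma=1$.
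\item[(iv)] \emph{Log-Gamma distribution.} If $\IE(U^z)=(1-z/\lambda)^{-\gamma}$ with $\lambda>1$, then $q(u)$ is proportional to $u^{\gamma-1}e^{(1-\lambda)u}\Ii_{\{u>0\}}$. Hence $g$ is regular with $\vartheta=\min\{\gamma,1\}$, and \textbf{[A3]} holds.
\end{enumerate}
\end{exs}

\paragraph{Estimation strategy}
Put $k_n:=n^{1/(2\gamma+1)}$ and $\eta:=(2\gamma-1-2\vartheta)_+/(1+\vartheta)$, and note that $\eta<2\gamma-1$. Our variance term is
\begin{equation}\label{eq:V}
V_n(k):=\begin{cases}k^{2\gamma-1}/n,&1\leq k\leq k_n,\\ k_n^{-2}(k/k_n)^\eta,&k>k_n.\end{cases}
\end{equation}
Beyond $k_n$ it is smaller than $k^{2\gamma-1}/n$ by the factor $(k_n/k)^{2\gamma-1-\eta}$. For regular $g$ we have $\eta=(\gamma-3/2)_+$, so that for $k>k_n$
\[
V_n(k)=n^{-2/(2\gamma+1)}\quad\text{if }\gamma\leq3/2,\qquad V_n(k)=k^{\gamma-3/2}/\sqrt n\quad\text{if }\gamma\geq3/2 .
\]
Let $J_n$ be the smallest integer $j\geq0$ with $2^jV_n(2^j)\geq1$.

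To allow for sample splitting later, we define the estimator with weights $w_1,\dots,w_n\in[0,2]$. In the statements of this section all weights equal one. We start from the linear estimator of $\varphi$ used in \cite{BP},
\[
\widehat\varphi(t):=\frac1{nG(t)}\sum_{l=1}^nw_lY_l^{1/2+it},\qquad \widehat m:=\widehat\varphi(0).
\]
Fix a smooth probability density $\kappa$ with compact support in $(0,1)$ and put $h_j:=2^{-j}$. By monotonicity, $S(x)$ lies between the two averages $\int S(xe^{\pm h_jv})\kappa(v)\,dv$. Such one-sided averages are a familiar tool for confidence bands under shape constraints, see \cite{Du}. We estimate them by the real-valued functions
\[
\widehat A_j^\pm:=\sM^{-1}\Big[\frac{\kappa_j^\pm(t)\widehat\varphi(t)}{1/2+it}\Big],\qquad \kappa_j^\pm(t):=\int_0^1e^{\mp h_jv(1/2+it)}\kappa(v)\,dv .
\]
For $x>0$ let $\Pi_{j,x}(y)$ be the median of the three numbers $\widehat A_j^+(x)$, $y$ and $\widehat A_j^-(x)$. We pass the estimate of level $J$ through all coarser brackets,
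\begin{equation}\label{eq:T}
T_J(x):=\Pi_{0,x}\circ\Pi_{1,x}\circ\dots\circ\Pi_{J-1,x}\big(\widehat A_J^+(x)\big),\qquad T_0:=\widehat A_0^+ .
\end{equation}
No threshold is involved. As $T_J$ lies between $\widehat A_0^+$ and $\widehat A_0^-$, it belongs to $\IL^2(\IR_+)$.

We now return to the frequency domain and undo the smoothing. Define the bands $\sT_0:=[-1,1]$ and $\sT_j:=\{2^{j-1}<|t|\leq2^j\}$, $j\geq1$. For $0\leq j\leq J_n$ let $j':=J_n$ if $\eta=0$ and $2^j>k_n$, and let $j':=j$ otherwise. For $t\in\sT_j$ let $\widetilde\varphi(t)$ be the point of the disc $\{|z|\leq\widehat m\}$ nearest to
\[
(1/2+it)\,\sM[T_{j'}](t)/\kappa_{j'}^+(t),
\]
and put $\widetilde\varphi(t):=0$ for $|t|>2^{J_n}$. Our estimators are the cut-offs $\widetilde S_k$ of the real-valued function
\begin{equation}\label{eq:est}
\widetilde S:=\sM^{-1}\big[\widetilde\varphi(t)/(1/2+it)\big].
\end{equation}
Below, $C(g)$ denotes a constant depending only on $g,\gamma,\vartheta$ and the fixed kernel $\kappa$.

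\begin{thm}\label{thm:upper}
Under \textbf{[A1]} and \textbf{[A2]}, for all $n\geq1$ and $k\geq1$,
\[
\IE(\|\widetilde S_k-S\|^2)\leq\|S-S_k\|^2+C(g)\,\sigma_XV_n(k)+2D_n .
\]
\end{thm}

\begin{cor}\label{cor:dep}
In Theorem \ref{thm:upper} the term $D_n$ is at most
\begin{enumerate}
\item[\textbf{(I)}] $\sigma_X/n$;
\item[\textbf{(B)}] $4\IE(X_1b(X_1))/n$;
\item[\textbf{(F)}] $n^{-1}\big(\sum_{l\geq0}\delta(l)^{1/2}\big)^2$, and at most $C(a)Ln^{1-a}$ if $\delta(l)\leq L(1+l)^{-a}$ with $1<a<2$.
\end{enumerate}
\end{cor}

\paragraph{Non-parametric rate}
For $s\geq0$ let $\IW^s(L)$ be the set of survival functions of positive random variables with
\[
\sigma_X\leq L\qquad\text{and}\qquad|S|_s^2:=\int_\IR(1+|t|)^{2s}|\sM[S](t)|^2dt\leq L .
\]
This is the Mellin--Sobolev class of \cite[Corollary 2.8]{BP} in the independent case. Let $\IF^{s,a}(L)$ be the set of Bernoulli shifts with $S\in\IW^s(L)$ and $\delta(l)\leq L(1+l)^{-a}$ for all $l\geq0$. For $n\geq2$ define
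\begin{equation}\label{eq:rate}
r_n(s,\gamma):=\begin{cases}
n^{-2s/(2s+2\gamma-1)},&s\geq1,\\
n^{-2/(2\gamma+1)},&s<1,\ \gamma\leq3/2,\\
n^{-2s/(4s+2\gamma-3)},&1/2<s<1,\ \gamma>3/2,\\
n^{-1/(2\gamma-1)}(\log n)^{-(2\gamma-3)/(2\gamma-1)},&s=1/2,\ \gamma>3/2,\\
n^{-1/(2\gamma-1)},&s<1/2,\ \gamma>3/2.
\end{cases}
\end{equation}

\begin{prop}\label{prop:rate}
Let $g$ be regular and $s\geq0$. For every $n\geq2$ there is $k=k(n,s,\gamma)$ such that, for all $S\in\IW^s(L)$,
\[
\|S-S_k\|^2+\sigma_XV_n(k)\leq C(s,\gamma)\,L\,r_n(s,\gamma).
\]
\end{prop}

For $s<1$, the bound \eqref{eq:old} gives only $n^{-2s/(2s+2\gamma-1)}$, or $n^{-1/(2\gamma)}$ by \eqref{eq:freebias}. The rate $r_n(s,\gamma)$ is polynomially smaller than both. It cannot be improved, not even in the logarithmic factor at $s=1/2$.

\begin{thm}\label{thm:lower}
Let \textbf{[A3]} hold with $\gamma>1/2$, and let $s\geq0$ and $a>1$. There are $c,L_0>0$ such that for all $L\geq L_0$, all $n\geq2$ and every estimator $\check S$,
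\begin{align*}
\sup_{S\in\IW^s(L)}\IE(\|\check S-S\|^2)&\geq c\,r_n(s,\gamma)\qquad\text{in case \textbf{(I)}},\\
\sup_{\IF^{s,a}(L)}\IE(\|\check S-S\|^2)&\geq c\,\big(r_n(s,\gamma)+n^{1-a}\big).
\end{align*}
\end{thm}

\paragraph{Slower rates of the linear cut-off}
The estimator of \cite{BP} is $\widehat S_k^{\rm lin}:=\sM^{-1}[\Ii_{[-k,k]}(t)\widehat\varphi(t)/(1/2+it)]$. Its slower rate is not an artefact of the analysis or of the rule for choosing $k$.

\begin{prop}\label{prop:linear}
Let $|G(t)|\asymp(1+|t|)^{-\gamma}$ with $\gamma>1/2$, and let $\IE(U^2)<\infty$. Let $1/2<s<1$, and let the $-\log X_l$ be i.i.d.\ Gamma variables with shape $s-1/2$ and rate one. Then $\|S-S_k\|^2\asymp k^{-2s}$ for $k\geq1$, and there is $c>0$ such that for all $n$ and every random $\widehat k>0$,
\[
\IE(\|\widehat S^{\rm lin}_{\widehat k}-S\|^2)\geq c\,n^{-2s/(2s+2\gamma-1)} .
\]
\end{prop}

For the same fixed distribution and regular $g$, Theorem \ref{thm:upper} gives the rate $r_n(s,\gamma)$.

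\section{Data-driven method}\label{sec:data}

We compute $\widetilde S$ from a random half of the sample and use the other half to decide which bands to keep. Let $w_1,\dots,w_n$ be independent of each other and of everything else, uniformly distributed on $\{0,2\}$, and put $w_l':=2-w_l$. From now on $\widehat m$, $\widetilde\varphi$ and $\widetilde S$ are formed with the weights $w_l$. Let $P_j$ be the orthogonal projection onto the functions whose Mellin transform vanishes off $\sT_j$. For $0\leq j\leq J_n$ put
\[
\widetilde\theta_j:=P_j\widetilde S,\qquad\rho_j:=\|\widetilde\theta_j\|,\qquad\psi_j:=\widetilde\theta_j/\rho_j .
\]
Bands with $\rho_j=0$ are discarded. For the others, the second half of the sample estimates $\langle S,\psi_j\rangle$ by
\[
\widehat\ell_j:=\sum_{l=1}^nZ_{jl},\qquad Z_{jl}:=\frac{w_l'}n\,\nu_j(Y_l),\qquad\nu_j(y):=\frac1{2\pi}\int_{\sT_j}\frac{y^{1/2+it}\,\overline{\sM[\psi_j](t)}}{(1/2+it)G(t)}\,dt\in\IR .
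\]
A union bound over the bands would cost a logarithm. We avoid it by letting the data set the confidence level, through
\[
\widehat W_i:=2^{-i-1}\int_{-2^i}^{2^i}|\widetilde\varphi(t)|^2dt,\qquad\widehat p_j:=\max\Big\{h_j,\ \min_{0\leq i\leq j}\widehat W_i/\widehat m^2\Big\}\in[h_j,1],
\]
with $\widehat p_j:=1$ if $\widehat m=0$. The number $\widehat p_j$ measures how close the distribution is to having an atom at resolution $h_j$. For $\chi>0$ put
\[
q_j:=8\gamma^2\log(e/\widehat p_j),\qquad\widehat B_j:=\sum_{l=1}^n\Big(Z_{jl}^2+\chi\tau_j\frac{w_l'Y_l}n\Big),\qquad\tau_j:=\frac{2^{j(2\gamma-1-\vartheta)}}n .
\]
We keep the bands whose penalised contrast is negative,
\begin{equation}\label{eq:select}
\hJ:=\big\{0\leq j\leq J_n:\ \rho_j>0,\ \ \rho_j^2-2\rho_j\widehat\ell_j+16q_j\widehat B_j<0\big\}.
\end{equation}
Finally, let $\widehat S$ be the projection of $\sum_{j\in\hJ}\widetilde\theta_j$ onto the closed convex set of non-increasing $[0,1]$-valued functions in $\IL^2(\IR_+)$. Its right-continuous version is the survival function of a distribution on $[0,\infty)$.

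\begin{thm}\label{thm:main}
Let \textbf{[A1]} and \textbf{[A2]} hold. There is $\chi_g>0$, depending only on $g,\gamma,\vartheta$ and given in \eqref{eq:chi}, such that for $\chi\geq\chi_g$, all $n\geq1$ and every joint law of $X_1,\dots,X_n$ with common survival function $S$ and $\sigma_X<\infty$,
\[
\IE(\|\widehat S-S\|^2)\leq C(g,\chi)\Big(\inf_{k\geq1}\big(\|S-S_k\|^2+\sigma_XV_n(k)\big)+D_n\Big).
\]
\end{thm}

\begin{rem}
By Examples \ref{exs}(i), the assumptions are weaker than those of \cite[Theorem 3.1]{BP}. Moreover $V_n(k)\leq k^{2\gamma-1}/n$ and
\[
D_n\leq\frac1{2\pi}\int_{-n}^n\Var\big(\sM[\widehat S_X](t)\big)\,dt+\frac{\sigma_X}n .
\]
So up to a constant depending on $g$ and $\chi$, which we have not optimised, our bound never exceeds the one in \cite{BP}. The moment of order $5/2$ and the variance of the sample mean of the $X_l$ no longer appear. By Corollary \ref{cor:dep}, the condition $\IE(X_1^2b(X_1))<\infty$ in case \textbf{(B)} and the factor $\log n$ in case \textbf{(F)} of \cite[Corollary 3.2]{BP} disappear too. Averaging $\widehat S$ over $w$ gives a non-randomised survival function with the same bound, by Jensen's inequality.
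\end{rem}

\begin{cor}\label{cor:adapt}
Let $g$ be regular, $\chi\geq\chi_g$, $s\geq0$, $a>1$ and $L>0$. Then for $n\geq2$, with $C$ independent of $n$,
\begin{enumerate}
\item[\textbf{(I)}] $\IE(\|\widehat S-S\|^2)\leq C\,r_n(s,\gamma)$ uniformly over $S\in\IW^s(L)$;
\item[\textbf{(B)}] the same holds uniformly over $S\in\IW^s(L)$ and $\IE(X_1b(X_1))\leq L$;
\item[\textbf{(F)}] $\IE(\|\widehat S-S\|^2)\leq C\,(r_n(s,\gamma)+n^{1-a})$ uniformly over $\IF^{s,a}(L)$.
\end{enumerate}
If \textbf{[A3]} holds and $L$ is large enough, the rates in \textbf{(I)} and \textbf{(F)} are minimax.
\end{cor}

The estimator uses neither $s$, $a$ nor $L$. For polynomial decay, the summability of $\delta(l)^{1/2}$ assumed in \cite{BP} amounts to $a>2$. By the corollary, an i.i.d.\ rate $n^{-\varrho}$ is retained if and only if $a\geq1+\varrho$, and this threshold is always below $2$.

\section{Appendix}\label{sec:app}

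We write $\lesssim$ for inequalities up to a constant depending only on $g,\gamma,\vartheta,\kappa,\chi$, and on $s$ and $a$ where these occur. As in \cite{BP}, we argue conditionally on the latent variables. Let $\IE_X$ be the conditional expectation given all $X_l$ and $w_l$, and put
\[
\Xb:=\frac1n\sum_lX_l,\qquad S^w:=\frac1n\sum_lw_l\Ii_{(0,X_l)},\qquad\mu:=\frac1n\sum_lw_lX_l^{1/2}\delta_{\log X_l},
\]
where $\delta_z$ is the point mass at $z$. With $\varphi^w(t):=\int e^{itz}\mu(dz)$ we have $\IE_X(\widehat\varphi(t))=\varphi^w(t)=(1/2+it)\sM[S^w](t)$, and
\begin{equation}\label{eq:mass}
|\varphi^w(t)|\leq\mu(\IR)\leq2\Xb^{1/2},\qquad\IE_X\big((\widehat m-\mu(\IR))^2\big)\lesssim\Xb/n,\qquad\IE_X(\widehat m^2)\lesssim\Xb .
\end{equation}
We also use the deterministic sequences
\[
\Delta_j:=2^{j(2\gamma-1)}/n,\qquad\lambda_j:=(2^j\tau_j)^{1/(1+\vartheta)},\qquad v_j:=\lambda_jh_j .
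\]
Both $\Delta_j$ and $\lambda_j$ increase geometrically, and direct computation gives
\begin{equation}\label{eq:v}
v_j=\Delta_j(h_j/\lambda_j)^\vartheta=\tau_j\lambda_j^{-\vartheta}=k_n^{-2}(2^j/k_n)^{(2\gamma-1-2\vartheta)/(1+\vartheta)} .
\end{equation}
In particular $v_j\leq V_n(2^j)$ if $2^j>k_n$. From \eqref{eq:V} and the definition of $J_n$,
\begin{equation}\label{eq:Vprop}
V_n(k)\leq V_n(k')\leq(k'/k)^{2\gamma-1}V_n(k)\quad(1\leq k\leq k'),\qquad2^jV_n(2^j)\lesssim2^{j-J_n}\quad(j\leq J_n).
\end{equation}
As in \eqref{eq:freebias}, we obtain from \eqref{eq:mass} that
\begin{equation}\label{eq:tail}
\|S^w-S^w_{2^{J_n}}\|^2\leq4\Xb\,2^{-J_n}\leq4\Xb\,V_n(2^{J_n}).
\end{equation}

\subsection{Useful inequalities}

The first lemma is a form of Wiener's inequality for positive definite functions, see \cite{GT}. We include the classical proof.

\begin{lem}\label{lem:wiener}
Let $\phi$ be the Fourier transform of a finite positive measure $\nu$, and let $W_\phi(k):=(2k)^{-1}\int_{-k}^k|\phi|^2$. Then $W_\phi(k')\leq6W_\phi(k)$ for $0<k\leq k'$.
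\end{lem}

\begin{proof}
The Fourier transform $F$ of $(1-|t|/k)_+$ is non-negative. Hence
\[
\int(1-|t|/k)_+|\phi(t_0+t)|^2dt=\iint e^{it_0(z-z')}F(z-z')\,\nu(dz)\nu(dz')
\]
is largest at $t_0=0$, where it is at most $2kW_\phi(k)$. So the integral of $|\phi|^2$ over any interval of length $k$ is at most $4kW_\phi(k)$. At most $3k'/k$ such intervals are needed to cover $[-k',k']$.
\end{proof}

The second lemma adapts a standard argument for self-normalised sums, compare \cite{De}. It replaces an unknown variance bound $y$ by an observable multiple of $yU$.

\begin{lem}\label{lem:exp}
Let $\chi'>0$ satisfy $\IE(e^{-2\chi'U})\leq e^{-2}$. Let $Z$ be a real random variable, which may depend on $U$, and let $y\geq\IE(Z^2)$ be a real number. Then
\[
\IE\exp(Z-Z^2-\chi'yU)\leq\exp\big(\IE(Z)+\IE(Z)^2\big).
\]
\end{lem}

\begin{proof}
For all real $x$ we have $e^{x-x^2/2}\leq1+x+x^2/2$. This follows from $x-x^2/2\leq\log(1+x)$ if $x\geq0$, and from $e^x\leq1+x+x^2/2$ if $x\leq0$. Thus $\IE(e^{2Z-2Z^2})\leq e^{2\IE(Z)+2y}$. If $y\leq1$, Jensen's inequality gives $\IE(e^{-2\chi'yU})\leq e^{-2y}$, and Cauchy--Schwarz bounds the left side of the claim by $e^{\IE(Z)}$. If $y>1$, the left side is at most $e^{1/4}\IE(e^{-\chi'U})\leq e^{-3/4}$, while the right side is at least $e^{-1/4}$.
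\end{proof}

\subsection{Proofs of Section \ref{sec:minimax}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We prove that for any weights in $[0,2]$,
\begin{equation}\label{eq:cond}
\IE_X(\|\widetilde S_k-S_k^w\|^2)\lesssim\Xb\,V_n(k),\qquad k\geq1 .
\end{equation}
For unit weights $S^w=\widehat S_X$, and the theorem then follows from
\[
\|\widetilde S_k-S\|^2=\|S-S_k\|^2+\|\widetilde S_k-S_k\|^2\leq\|S-S_k\|^2+2\|\widetilde S_k-S_k^w\|^2+2\|S^w-S\|^2 .
\]
Put $A_j^\pm(x):=\int S^w(xe^{\pm h_jv})\kappa(v)\,dv$. Then $\sM[A_j^\pm]=\kappa_j^\pm\sM[S^w]$ and $\IE_X(\widehat A_j^\pm)=A_j^\pm$. The main step is the next lemma, proved below.

\begin{lem}\label{lem:T}
For every $J\geq0$ we have $\IE_X(\|T_J-A_J^+\|^2)\lesssim\Xb\,V_n(2^J)$.
\end{lem}

For $|t|\leq2^j$ we have $\operatorname{Re}\kappa_j^+(t)\geq e^{-1/2}\cos1>1/4$. The projection onto a disc is $1$-Lipschitz, and $\varphi^w(t)$ lies within $|\widehat m-\mu(\IR)|$ of the disc of radius $\widehat m$. Therefore, for $t\in\sT_j$ and $j\leq J_n$,
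\[
\big|\sM[\widetilde S-S^w](t)\big|\leq4\big|\sM[T_{j'}-A_{j'}^+](t)\big|+\frac{|\widehat m-\mu(\IR)|}{|1/2+it|}.
\]
By \eqref{eq:mass}, the last term contributes $\lesssim\Xb/n\leq\Xb V_n(k)$ to \eqref{eq:cond}. Only bands with $2^j<2k$ meet $[-k,k]$. Over those with $\eta>0$ or $2^j\leq k_n$ we have $j'=j$ and $V_n(2^j)$ increases geometrically. By Lemma \ref{lem:T} they contribute $\lesssim\Xb V_n(2k)$. The remaining bands occur only if $\eta=0$ and $2k>k_n$. They all use the same function $T_{J_n}$, so together they contribute $\lesssim\Xb V_n(2^{J_n})=\Xb V_n(2k)$. The frequencies $2^{J_n}<|t|\leq k$ are covered by \eqref{eq:tail}. With \eqref{eq:Vprop} this proves \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $\xi_j:=\max_\pm|\widehat A_j^\pm-A_j^\pm|$.

\emph{Step 1: a pointwise bound.} Fix $x$ and omit it from the notation. Since $S^w$ is non-increasing, $A_j^+\leq A_J^+\leq A_j^-$ for $j\leq J$. For every real $y$,
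\[
|\Pi_j(y)-A_J^+|\leq\max\{|y-A_J^+|,\xi_j\},\qquad|\Pi_j(y)-A_J^+|\leq A_j^--A_j^++\xi_j .
\]
For the first inequality, call its right side $R$. Then $y$ and $\widehat A_j^+$ are at most $A_J^++R$, while $y$ and $\widehat A_j^-$ are at least $A_J^+-R$, so the median obeys both bounds. The second inequality holds because the median lies between $\widehat A_j^+$ and $\widehat A_j^-$. In \eqref{eq:T} we apply the second inequality at level $j$, if $j<J$, and the first at all levels below $j$. This gives
\begin{equation}\label{eq:point}
|T_J-A_J^+|\leq\Ii_{\{j<J\}}(A_j^--A_j^+)+\max_{i\leq j}\xi_i\qquad\text{for every }0\leq j\leq J.
\end{equation}

\emph{Step 2: the noise on a small set.} We can write
\[
\widehat A_j^\pm(x)=\frac1n\sum_lw_l\Big(\frac{Y_l}x\Big)^{1/2}K_j^\pm\Big(\log\frac x{Y_l}\Big),\qquad K_j^\pm(u):=\frac1{2\pi}\int\frac{e^{-itu}\kappa_j^\pm(t)}{(1/2+it)G(t)}\,dt .
\]
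As $\kappa$ is smooth, $|\kappa_j^\pm(t)|\lesssim(1+h_j|t|)^{-\gamma-1}$. So \textbf{[A1]} and $\gamma>1/2$ yield $\int(K_j^\pm)^2\lesssim n\Delta_j$. Let $B\subset\IR$ be a Borel set determined by the $X_l$ and $w_l$. Conditional independence and \textbf{[A2]} give
\begin{align}
\IE_X\int_{\log x\in B}\xi_j(x)^2dx&\leq\frac4{n^2}\sum_\pm\sum_lX_l\int K_j^\pm(u)^2\,\IE_X\big(U_l\Ii_B(u+\log X_l+\log U_l)\big)\,du\notag\\
&\lesssim\Xb\Delta_j\min\{1,|B|^\vartheta\}.\label{eq:noise}
\end{align}
Let $j_0:=\lfloor\log_2k_n\rfloor$. If $J\leq j_0$, the lemma follows from \eqref{eq:point} with $j=J$ and \eqref{eq:noise} with $B=\IR$. Assume now that $J>j_0$.

\emph{Step 3: a local choice of the level.} Put $d_j(u):=e^{u/2}(A_j^--A_j^+)(e^u)$. Then
\[
0\leq d_j(u)\leq e^{1/2}\mu([u-h_j,u+h_j]),\qquad\text{hence}\quad\int d_j\lesssim h_j\Xb^{1/2}.
\]
Call a half-open dyadic interval $I$ of length $h_j$ \emph{heavy} if $\mu(I)>\Xb^{1/2}\lambda_j$. Let $N_j$ be the number of such intervals and $\pi_j:=N_j\lambda_j$. By \eqref{eq:mass}, $\pi_j\leq2$. Let $B_j$ be the union of these intervals and their two neighbours. Then
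\[
|B_j|\leq3\pi_jh_j/\lambda_j,\qquad d_j(u)\lesssim\Xb^{1/2}\lambda_j\quad\text{for }u\notin B_j .
\]
At $x=e^u$ we use \eqref{eq:point} with the smallest $j\in\{j_0,\dots,J-1\}$ such that $u\notin B_j$, and with $j=J$ if there is none. For $j\geq j_0$, the chosen level can exceed $j$ only on $B_j$. Consequently
\[
\|T_J-A_J^+\|^2\lesssim\sum_{i\leq j_0}\|\xi_i\|^2+\Xb^{1/2}\lambda_{j_0}\int d_{j_0}+\sum_{j=j_0}^{J-1}\Big(\int_{\log x\in B_j}\xi_{j+1}^2\,dx+\Xb\lambda_{j+1}^2|B_j|\Big).
\]
By \eqref{eq:noise}, \eqref{eq:v} and $\Delta_{j_0}\asymp v_{j_0}\asymp k_n^{-2}$,
\begin{equation}\label{eq:sum}
\IE_X(\|T_J-A_J^+\|^2)\lesssim\Xb\Big(k_n^{-2}+\sum_{j=j_0}^{J-1}v_j(\pi_j^\vartheta+\pi_j)\Big).
\end{equation}
If $\vartheta\neq\gamma-1/2$, then $(v_j)$ is a non-constant geometric sequence. The sum is then $\lesssim\max\{v_{j_0},v_J\}\lesssim V_n(2^J)$, as required.

\emph{Step 4: the critical case.} There remains $\vartheta=1$, $\gamma=3/2$, where $v_j=k_n^{-2}$ for all $j$. We show that $\sum_j\pi_j\lesssim1$, an elementary analogue of the weak-$\ell^1$ estimates in \cite{CDDD}. Let $I_j(z)$ be the dyadic interval of length $h_j$ containing $z$. Then
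\[
\sum_{j=j_0}^{J-1}\pi_j=\int\sum_{\substack{j_0\leq j<J\\ I_j(z)\text{ heavy}}}\frac{\lambda_j}{\mu(I_j(z))}\,\mu(dz).
\]
If $j^*$ is the largest index in the inner sum, every denominator is at least $\mu(I_{j^*}(z))>\Xb^{1/2}\lambda_{j^*}$. Since $\lambda_j$ increases geometrically, the inner sum is $\lesssim\Xb^{-1/2}$. By \eqref{eq:mass} the integral is $\lesssim1$, and \eqref{eq:sum} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
We have $D_n=\int_0^\infty\Var(\widehat S_X(x))\,dx$. In case \textbf{(I)} the integrand is at most $S(x)/n$. In case \textbf{(B)} we integrate \eqref{eq:viennet} with $F=\Ii_{(x,\infty)}$ over $x$.

In case \textbf{(F)} we use the martingale decomposition of \cite{Wu}. Let $\mathcal P_m:=\IE(\,\cdot\mid\varepsilon_i,i\leq m)-\IE(\,\cdot\mid\varepsilon_i,i<m)$. For $m\leq l$, the function $\mathcal P_m\Ii_{(0,X_l)}$ is a conditional expectation of $\Ii_{(0,X_l)}-\Ii_{(0,X_l')}$, where $X_l'$ is computed with an independent copy of $\varepsilon_m$. As $\|\Ii_{(0,x)}-\Ii_{(0,x')}\|^2=|x-x'|$, its norm in $\IL^2(\IP\otimes dx)$ is at most $\delta(l-m)^{1/2}$. For $m>l$ it vanishes. The decomposition $\widehat S_X-S=\sum_{m\leq n}\mathcal P_m\widehat S_X$ is orthogonal, so with $\delta(l):=0$ for $l<0$,
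\[
D_n\leq\frac1{n^2}\sum_{m\leq n}\Big(\sum_{l=1}^n\delta(l-m)^{1/2}\Big)^2\leq\frac1n\Big(\sum_{l\geq0}\delta(l)^{1/2}\Big)^2 .
\]
If $\delta(l)\leq L(1+l)^{-a}$ with $1<a<2$, the squared inner sum is $\lesssim Ln^{2-a}$ for $|m|\leq n$ and at most $Ln^2|m|^{-a}$ for $m<-n$. Summing over $m$ gives $D_n\lesssim Ln^{1-a}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
We have $\|S-S_k\|^2\leq L\min\{k^{-2s},k^{-1}\}$. If $\gamma>3/2$, then $V_n(k)\leq k^{\gamma-3/2}n^{-1/2}$ for all $k\geq1$. Lines one, two, three and five of \eqref{eq:rate} follow by taking $k$ equal to
\[
n^{1/(2s+2\gamma-1)},\qquad n,\qquad n^{1/(4s+2\gamma-3)},\qquad n^{1/(2\gamma-1)},
\]
respectively. For $s=1/2$ we need a better bias bound. By Fubini's theorem,
\[
\sum_{j\geq0}W_\varphi(2^j)\lesssim\int\frac{|\varphi(t)|^2}{1+|t|}\,dt\lesssim L .
\]
Lemma \ref{lem:wiener} gives $W_\varphi(2^J)\lesssim L/(J+1)$. A second application gives
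\[
\|S-S_{2^J}\|^2\lesssim\sum_{j>J}h_jW_\varphi(2^j)\lesssim\frac{L\,2^{-J}}{J+1}.
\]
Choose $k=2^J\asymp(n/\log^2n)^{1/(2\gamma-1)}$. Then both terms in the claim are $\lesssim L/(k\log n)\asymp Lr_n(1/2,\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The first bound follows from Assouad's lemma and the additional term from a two-point argument. No constant in this proof depends on $L$. Since $\IW^1(L)\subset\IW^s(L)$ for $s<1$, the second line of \eqref{eq:rate} follows from the first. We treat the other four.

\emph{Hypotheses.} Let $p_0(z):=c_0/(e^{2\alpha_1z}+e^{2\alpha_2z})$ be normalised to a probability density. Then $\int e^zp_0<\infty$, the function $e^{z/2}p_0(z)$ is a Schwartz function, and $\log p_0$ is Lipschitz. Fix an integer $r\geq\gamma$ and a smooth $\Psi\neq0$ with compact support in $\{\kappa>0\}$, scaled so that $|\Psi^{(r)}|\leq\kappa$. For $\omega\in\{0,1\}^N$ let $\log X_1$ have the density
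\[
p_\omega(z):=(1-\iota Nb)\,p_0(z)+\frac bh\sum_{l=0}^{N-1}\big(\iota\kappa+\omega_l\Psi^{(r)}\big)\Big(\frac{z-l/N}h\Big),
\]
and let $S_\omega$ be the survival function of $X_1$. The parameters are
\[
\begin{array}{c|cccc}
&\iota&h&N&b\\\hline
s\geq1&0&1/N&\lceil n^{1/(2s+2\gamma-1)}\rceil&c_1h^s\\
1/2<s<1&1&n^{-1/(4s+2\gamma-3)}&\lfloor h^{1-2s}\rfloor&1/(2N)\\
s=1/2&1&(n^{-1}\log^2n)^{1/(2\gamma-1)}&\lfloor1+\log(1/h)\rfloor&1/(2N)\\
s<1/2&1&n^{-1/(2\gamma-1)}&1&1/2
\end{array}
\]
In all cases $Nh\leq1$, so the bumps have disjoint supports in $[0,1]$, and
\begin{equation}\label{eq:calib}
nb^2h^{2\gamma-1}\lesssim1,\qquad Nb^2h\asymp r_n(s,\gamma).
\end{equation}
For a small constant $c_1>0$, each $p_\omega$ is a density with $p_\omega\geq p_0/2$ and $\int e^zp_\omega\lesssim1$.

\emph{Regularity.} The bumps contribute to $\varphi(t)$ two terms of the form
\[
b\,Q(t)\int e^{h(1/2+it)v}F(v)\,dv,\qquad F\in\{\kappa,\Psi^{(r)}\},
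\]
where $Q(t)=\sum_{l<N}\beta_le^{itl/N}$ with $|\beta_l|\leq e^{1/2}$. The integral is $\lesssim(1+h|t|)^{-s-1}$ in modulus. By Parseval's identity, the integral of $|Q|^2$ over any interval of length $2\pi N$ is $\lesssim N^2$. Cutting $\IR$ into such intervals, we get
\[
|S_\omega|_s^2\lesssim1+b^2N^2\Big(\max\{1,N^{2s-2}\}+N^{2s-2}\sum_{m\geq1}m^{2s-2}(1+mNh)^{-2s-2}\Big).
\]
The series is $\lesssim(Nh)^{1-2s}$ for $s>1/2$, $\lesssim1+\log(1/h)$ for $s=1/2$, and $\lesssim1$ for $s<1/2$. In each row of the table this gives $|S_\omega|_s^2\lesssim1$. Thus $S_\omega\in\IW^s(L_0)$ for some $L_0$ independent of $n$.

\emph{Distances.} The density of $\log Y_1$ is at least $\frac12\IE(p_0(z-\log U))\gtrsim p_0(z)$. Let $\omega$ and $\omega'$ differ in one coordinate. For $\alpha\in\{\alpha_1,\alpha_2\}$, integration by parts gives
\[
\Big|\int e^{(\alpha+it)z}(p_\omega-p_{\omega'})(z)\,dz\Big|\lesssim b\min\{1,h^r(1+|t|)^r\}.
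\]
We use the form of $1/p_0$, Plancherel's identity with the weights $e^{2\alpha z}$, and \textbf{[A3]}. They bound the $\chi^2$-divergence between the two laws of $Y_1$ by a multiple of
\[
b^2\int\min\{1,h^{2r}(1+|t|)^{2r}\}(1+|t|)^{-2\gamma}dt\lesssim b^2h^{2\gamma-1}\lesssim1/n .
\]
So the divergence between the laws of the samples is bounded. On $\{x:\log x\in[l/N,l/N+h)\}$ the function $S_\omega$ depends on $\omega$ only through $\omega_l$. Its two versions there differ by $b\,|\Psi^{(r-1)}((\log x-l/N)/h)|$, which has squared norm $\gtrsim b^2h$. Assouad's lemma \cite[Theorem 2.12]{Ts} states that, if neighbouring laws have bounded $\chi^2$-divergence, every estimator of $\omega$ has maximal expected Hamming loss $\gtrsim N$. The maximal risk is therefore $\gtrsim Nb^2h$, and \eqref{eq:calib} proves the first claim.

\emph{Dependent data.} An i.i.d.\ sequence has $\delta(0)\leq2\sigma_X$ and $\delta(l)=0$ for $l\geq1$. So the bound just proved applies to $\IF^{s,a}(L)$ for large $L$, and it remains to obtain $n^{1-a}$. Let $\epsilon:=n^{1-a}/2$. Take innovations $\varepsilon_l=(\Xi_l,R_l,E_l)$ with independent components, which may be encoded in one real variable. Here $\log\Xi_l$ has density $p_0$, and $R_l$ and $E_l$ are Bernoulli variables with parameters $1/n$ and $\epsilon$. Put $\Lambda_l:=E_m$, where $m$ is the largest index $m\leq l$ with $R_m=1$. We compare the processes
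\[
X_l^{(0)}:=\Xi_l,\qquad X_l^{(1)}:=\Xi_l(1+\Lambda_l)/2 .
\]
Their survival functions $S^{(0)}$ and $S^{(1)}=\epsilon S^{(0)}+(1-\epsilon)S^{(0)}(2\,\cdot)$ lie in a fixed class $\IW^s(L_0)$ and satisfy $\|S^{(0)}-S^{(1)}\|\gtrsim1$.

For $l\geq1$, replacing $\varepsilon_0$ by a copy can change $X_l^{(1)}$ only if $R_1=\dots=R_l=0$, one of $R_0,R_0^*$ equals one, and one of $E_0,E_0^*,\Lambda_{-1}$ equals one. These three events are independent, so
\[
\delta(l)\lesssim e^{-l/n}\epsilon/n\lesssim(1+l)^{-a}.
\]
Both processes thus belong to $\IF^{s,a}(L)$ for large $L$. The event $\Lambda_1=\dots=\Lambda_n=1$ is independent of the $\Xi_l$ and $U_l$, and has probability at least $\epsilon(1-1/n)^{n-1}\geq\epsilon/e$. Hence the laws of the observations satisfy $\IP^{(1)}\geq(\epsilon/e)\IP^{(0)}$, and
\[
\IE^{(0)}(\|\check S-S^{(0)}\|^2)+\IE^{(1)}(\|\check S-S^{(1)}\|^2)\geq\frac\epsilon{2e}\|S^{(0)}-S^{(1)}\|^2\gtrsim n^{1-a}.\qedhere
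\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Here $\varphi(t)=(3/2+it)^{1/2-s}$, which gives the order of the bias. Let $k:=n^{1/(2s+2\gamma-1)}$ and $R:=\|\widehat S_k^{\rm lin}-S_k\|^2$. Distinguishing $\widehat k\leq k$ from $\widehat k>k$, we find
\[
\|\widehat S^{\rm lin}_{\widehat k}-S\|^2\geq\min\{\|S-S_k\|^2,R\}.
\]
Since $\Var(Y_1^{1/2+it})\geq\Var(Y_1^{1/2})>0$, we have $\IE(R)\gtrsim k^{2\gamma-1}/n=k^{-2s}$. Moreover $R=\|n^{-1}\sum_l\zeta_l\|^2$ with centred i.i.d.\ elements $\zeta_l$ of $\IL^2(\IR_+)$ satisfying $\IE(\|\zeta_1\|^4)\lesssim\IE(Y_1^2)k^{4\gamma-2}$. Expanding the fourth power gives $\IE(R^2)\lesssim n^{-2}\IE(\|\zeta_1\|^4)\lesssim k^{-4s}$. By the Paley--Zygmund inequality, $R\geq\IE(R)/2$ with probability $\gtrsim1$, and the claim follows.
\end{proof}

\subsection{Proofs of Section \ref{sec:data}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
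Let $\IE_1$ and $\IP_1$ denote conditioning on all $X_l$, all $w_l$, and those $U_l$ with $w_l=2$. This fixes $\widetilde S$, $\widehat m$ and the $\widehat p_j$, while the remaining errors are still i.i.d. Put
\[
\theta_j:=P_jS^w,\qquad\theta_j':=P_jS^{w'},\qquad\widehat\theta_j:=\Ii_{\{j\in\hJ\}}\widetilde\theta_j,\qquad z_j:=\|\widetilde\theta_j-\theta_j\| .
\]
Fix $0\leq J\leq J_n$ and let $\sO:=\|S^w-S^w_{2^J}\|^2+\Xb V_n(2^J)$. We use three lemmata, whose proofs are given below.

\begin{lem}\label{lem:test}
For $\chi\geq\chi_g$ and $j\leq J_n$,
\begin{align}
\rho_j^2\,\IP_1(j\notin\hJ)&\lesssim\|\widetilde\theta_j-\theta_j'\|^2+\Xb\tau_j\log(e/\widehat p_j),\label{eq:kill}\\
\rho_j^2\,\IP_1(j\in\hJ)&\lesssim\|\theta_j'\|^2+(j+1)h_j\Xb/n+\rho_j^2\,\widehat p_j^{\,8\gamma^2}.\label{eq:keep}
\end{align}
\end{lem}

\begin{lem}\label{lem:low}
For $j\leq J_n$ we have $\|\theta_j\|^2\lesssim h_j\widehat p_j\widehat m^2+\sum_{i\leq j}2^{i-j}z_i^2$.
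\end{lem}

\begin{lem}\label{lem:high}
For $J<j\leq J_n$ we have $\IE_X(\rho_j^2\,\widehat p_j^{\,8\gamma^2})\lesssim2^{-(j-J)/2}\sO$.
\end{lem}

The bands are orthogonal, so
\begin{equation}\label{eq:split}
\Big\|\sum_{j\leq J_n}\widehat\theta_j-S^w\Big\|^2\leq\sum_{j\leq J}\|\widehat\theta_j-\theta_j\|^2+2\sum_{J<j\leq J_n}\rho_j^2\Ii_{\{j\in\hJ\}}+2\sO .
\end{equation}

\emph{Bands $j\leq J$.} The error $\|\widehat\theta_j-\theta_j\|^2$ is at most $2z_j^2+2\rho_j^2\Ii_{\{j\notin\hJ\}}$, and also at most $z_j^2+\|\theta_j\|^2$. We apply \eqref{eq:kill} to the first bound and Lemma \ref{lem:low} to the second, and keep the better result:
\[
\IE_1(\|\widehat\theta_j-\theta_j\|^2)\lesssim\sum_{i\leq j}2^{i-j}z_i^2+\|\theta_j-\theta_j'\|^2+(\Xb+\widehat m^2)M_j,\qquad M_j:=\min\{h_j\widehat p_j,\ \tau_j\log(e/\widehat p_j)\}.
\]
If $2^j\leq k_n$, then $\widehat p_j\geq h_j$ gives $M_j\leq(j+1)\tau_j\lesssim\Delta_j=V_n(2^j)$, and these terms increase geometrically. If $2^j>k_n$, then $\lambda_j=2^jv_j\lesssim2^{j-J_n}$ by \eqref{eq:v} and \eqref{eq:Vprop}. We distinguish whether or not $\widehat p_j\leq\tau_j/h_j=\lambda_j^{1+\vartheta}$, and use $\tau_j=v_j\lambda_j^\vartheta$. This yields
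\[
M_j\leq v_j\lambda_j^\vartheta\log\big(e\max\{1,\lambda_j^{-1-\vartheta}\}\big)\lesssim v_j\lambda_j^{\vartheta/2}\lesssim V_n(2^J)\,2^{-\vartheta(J_n-j)/2}.
\]
Hence $\sum_{j\leq J}M_j\lesssim V_n(2^J)$, with a deterministic constant. Furthermore
\[
\sum_{j\leq J}\sum_{i\leq j}2^{i-j}z_i^2\leq2\|\widetilde S_{2^J}-S^w_{2^J}\|^2 .
\]
By \eqref{eq:cond} and \eqref{eq:mass}, the first sum in \eqref{eq:split} has $\IE_X$-expectation $\lesssim\sO+\|S^w-S^{w'}\|^2$.

\emph{Bands $j>J$.} We have $\sum_{j>J}\|\theta_j'\|^2\leq2\sO+2\|S^w-S^{w'}\|^2$ and $\Xb/n\leq\sO$. By \eqref{eq:keep} and Lemma \ref{lem:high}, the second sum in \eqref{eq:split} obeys the same bound as the first.

\emph{Conclusion.} The $w_l-1$ are independent random signs, so $\IE(\|S^w-\widehat S_X\|^2)=\sigma_X/n$. Also $S^w-S^{w'}=2(S^w-\widehat S_X)$. The final projection does not increase the distance to $S$. Therefore
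\[
\IE(\|\widehat S-S\|^2)\lesssim\IE(\sO)+\sigma_X/n+D_n .
\]
Given $k\geq1$, take $J:=\min\{\lceil\log_2k\rceil,J_n\}$. Then $V_n(2^J)\lesssim V_n(k)$ by \eqref{eq:Vprop}. If $2^J\geq k$, then $\|S^w-S^w_{2^J}\|\leq\|S-S_k\|+\|S^w-S\|$. Otherwise $J=J_n$ and \eqref{eq:tail} applies. Since $1/n\leq V_n(k)$, in both cases
\[
\IE(\sO)+\sigma_X/n\lesssim\|S-S_k\|^2+\sigma_XV_n(k)+D_n .
\]
Taking the infimum over $k$ completes the proof.
\end{proof}

\paragraph{Proofs of the lemmata}
If $\widehat m=0$, then all $w_l$ vanish, $S^w=\widetilde S=0$, and the three lemmata are trivial. We assume $\widehat m>0$.

\begin{proof}[Proof of Lemma \ref{lem:test}]
We may assume $\rho_j>0$.

\emph{Moments.} Regard $\psi_j$ as fixed and let $x>0$. Plancherel's identity gives $\IE(\nu_j(xU))=\langle\Ii_{(0,x)},\psi_j\rangle$. The square of this number is at most $\|P_j\Ii_{(0,x)}\|^2\leq xh_j$. Let $\Phi(u):=e^{-u/2}\nu_j(e^u)$. On $\sT_j$ we have $1+|t|\asymp2^j$. So \textbf{[A1]} yields $\int\Phi^2\lesssim2^{j(2\gamma-2)}$ and, by Cauchy--Schwarz, $\|\Phi\|_\infty^2\lesssim2^{j(2\gamma-1)}$. By \textbf{[A2]} and H\"older's inequality,
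\[
\IE\big(U\Phi(\log x+\log U)^2\big)\lesssim\int_0^{\|\Phi\|_\infty^2}|\{\Phi^2>y\}|^\vartheta dy\leq\|\Phi\|_\infty^{2-2\vartheta}\Big(\int\Phi^2\Big)^\vartheta\lesssim n\tau_j .
\]
Thus $\IE(\nu_j(xU)^2)\leq C_0\,x\,n\tau_j$, where $C_0$ can be computed from $\gamma$, $\vartheta$ and the constants in \textbf{[A1]} and \textbf{[A2]}. We define $\chi_g$ by
\begin{equation}\label{eq:chi}
\IE\exp(-\chi_gU/C_0)=e^{-2}.
\end{equation}
With $\ell_j:=\langle\theta_j',\psi_j\rangle$ we have shown that
\begin{equation}\label{eq:mom}
\IE_1(\widehat\ell_j)=\ell_j,\qquad\IE_1(Z_{jl}^2)\leq4C_0\tau_jX_l/n,\qquad\sum_l\IE_1(Z_{jl})^2\leq4h_j\Xb/n .
\end{equation}

\emph{Proof of \eqref{eq:kill}.} If $j\notin\hJ$, then $\rho_j^2\leq16q_j\widehat B_j+2\rho_j(\rho_j-\widehat\ell_j)$, and hence $\rho_j^2\leq32q_j\widehat B_j+4(\rho_j-\widehat\ell_j)^2$. Now $|\rho_j-\ell_j|\leq\|\widetilde\theta_j-\theta_j'\|$. By \eqref{eq:mom}, both $\IE_1(\widehat B_j)$ and $\IE_1((\widehat\ell_j-\ell_j)^2)$ are $\lesssim\Xb\tau_j$. This proves \eqref{eq:kill}.

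\emph{Proof of \eqref{eq:keep}.} As $\ell_j\leq\|\theta_j'\|$ and $q_j\lesssim j+1$, the claim is clear if $\rho_j<4\ell_j$ or $\rho_j^2<256q_jh_j\Xb/n$. Suppose neither holds, and put $\alpha:=8q_j/\rho_j$. For each $l$ with $w_l'=2$ we apply Lemma \ref{lem:exp} with
\[
Z=\alpha Z_{jl},\qquad y=4C_0\alpha^2\tau_jX_l/n,\qquad\chi'=\chi/(2C_0).
\]
Then $\chi'yU_l=\alpha^2\chi\tau_jw_l'Y_l/n$. By independence and \eqref{eq:mom},
\[
\IE_1\exp(\alpha\widehat\ell_j-\alpha^2\widehat B_j)\leq\exp(\alpha\ell_j+4\alpha^2h_j\Xb/n)\leq e^{3q_j}.
\]
By \eqref{eq:select}, $j\in\hJ$ is equivalent to $\alpha\widehat\ell_j-\alpha^2\widehat B_j>4q_j$. Markov's inequality gives $\IP_1(j\in\hJ)\leq e^{-q_j}\leq\widehat p_j^{\,8\gamma^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Choose $i\leq j$ with $\widehat W_i\leq\widehat p_j\widehat m^2$. By Lemma \ref{lem:wiener},
\[
\|\theta_j\|^2\lesssim h_jW_{\varphi^w}(2^j)\leq6h_jW_{\varphi^w}(2^i).
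\]
Since $\int_{\sT_l}|\widetilde\varphi-\varphi^w|^2\lesssim4^lz_l^2$, we also have
\[
W_{\varphi^w}(2^i)\lesssim\widehat W_i+2^{-i}\sum_{l\leq i}4^lz_l^2\leq\widehat p_j\widehat m^2+\sum_{l\leq j}2^lz_l^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
For $J\leq i\leq j$ let $Q_i:=\sum_{J<l\leq i}\rho_l^2$. By \eqref{eq:cond} and \eqref{eq:Vprop},
\[
\IE_X(Q_i)\leq2\|S^w-S^w_{2^J}\|^2+2\IE_X(\|\widetilde S_{2^i}-S^w_{2^i}\|^2)\lesssim2^{(2\gamma-1)(i-J)}\sO .
\]
Because $|\widetilde\varphi|\leq\widehat m$, we have $\rho_j^2\leq h_j\widehat m^2$ and $\widehat W_i\leq2^{J-i}\widehat m^2+C2^iQ_i$. As $h_j\leq2^{J-i}$, it follows that
\[
\widehat p_j\leq\min\{1,\ 2^{J-i}+C2^iQ_i/\widehat m^2\}.
\]
For $x,y\geq0$ and $r\geq1$ we have $\min\{1,x+y\}^r\leq(2x)^r+2y$. We apply this with $r=8\gamma^2$. We multiply the first term by $\rho_j^2\leq Q_j$ and the second by $\rho_j^2\leq h_j\widehat m^2$, and obtain
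\[
\rho_j^2\,\widehat p_j^{\,8\gamma^2}\lesssim2^{-8\gamma^2(i-J)}Q_j+2^{i-j}Q_i .
\]
Put $d:=j-J$ and choose $i:=J+\lfloor d/(4\gamma)\rfloor$. Then
\[
\IE_X(\rho_j^2\,\widehat p_j^{\,8\gamma^2})\lesssim\big(2^{-2\gamma d+(2\gamma-1)d}+2^{-d+2\gamma(i-J)}\big)\sO\lesssim2^{-d/2}\sO .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Combine Theorem \ref{thm:main}, Proposition \ref{prop:rate} and the bounds on $D_n$ in Corollary \ref{cor:dep}. In case \textbf{(F)} with $a\geq2$, first replace $a$ by some $a'\in(1,2)$ with $n^{1-a'}\lesssim r_n(s,\gamma)$. This is possible because every power of $1/n$ in \eqref{eq:rate} is smaller than one. Optimality is Theorem \ref{thm:lower}.
\end{proof}

\end{document}
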